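# On the Price of Monotonicity for Inertial Proximal Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternated inertia lets the proximal gradient algorithm decrease the objective every other step without any test. We determine how far this idea can go. We prove that an inertial method with predetermined coefficients, which discards none of its steps, can guarantee that a later iterate is as good as an earlier one only by *restarting* at the earlier one. The coefficients may have any sign and involve the whole history. It follows that the optimal worst-case rate under monotonicity over consecutive stretches of $m_1,\dots,m_J$ iterations is $\Theta(1/\sum_j m_j^2)$. We also obtain tight rates under error bounds and strong convexity, and the exact asymptotic constant in a wider class of methods.

## 1 Introduction

Let $f$ and $g$ be convex, with $\nabla f$ $L$-Lipschitz. The basic method for the problem
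$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x)\tag{1}$$
iterates the proximal gradient operator $\mathsf T_\gamma(x):=\mathbf{prox}_{\gamma g}(x-\gamma\nabla f(x))$. Its error after $N$ iterations is $\mathcal O(1/N)$. For suitable $(\alpha_k)$, the inertial version
$$y_{k+1}=\mathsf T_\gamma(x_k),\qquad x_k=y_k+\alpha_k(y_k-y_{k-1})\tag{2}$$
reaches $\mathcal O(1/N^2)$ [1,2]. In exchange, it gives up the decrease of $F(y_k)$ (functional monotonicity) and that of the distance to each minimizer (Fejér monotonicity).

**Monotonicity without Tests.** Descent can be restored by comparing values of $F$ during the run [3,4,5]. Alternated inertia [6,7] instead sets $\alpha_k=0$ for even $k$. Iutzeler and Malick [8] proved that this gives $F(y_{k+2})\le F(y_k)$ for even $k$, when $\gamma\le1/L$ and the inertia lies in $[0,1]$. They also designed an alternated extrapolation with rate $\mathcal O(1/N^2)$ but no descent guarantee, and suggested studying other forms of intermittent inertia. This leaves open whether predetermined coefficients can give monotonicity and acceleration together.

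In (2), positive inertia carries the iterates past the solution. A general method, however, may try to cancel this overshoot with a signed combination of its whole history. On quadratic functions this succeeds (Proposition 4.3). Quadratics, which are the usual source of lower bounds for such methods [9], therefore cannot settle the question by themselves. Other known obstructions concern stepsize schedules without momentum [10] or the gradient norm [11]. On the positive side, gradient descent has an asymptotic bound $1/(8N)$ with stepsizes below $2/L$ [12], and periodic long steps improve the constant [13].

**Contributions and Outline.** We work under a nondegeneracy assumption, stated in Section 2, which all usual inertial schemes satisfy.

- Section 3.2 proves that any guarantee comparing $y_q$ with an earlier iterate $y_p$ forces a restart at $y_p$. In particular, alternated inertia is the *only* extrapolation scheme that is monotone every other step.
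- Section 3.3 deduces the optimal rate for every pattern of monotonicity. Monotonicity every $m$ iterations allows a speed-up of order $m$ over the basic algorithm, and no more.
- Section 4 finds the exact constant $m/(4(m+\sqrt2-1)^2)$ for descent every $m$ iterations, with a new proximal method that approaches it. It also shows that the nondegeneracy assumption cannot be dropped.

## 2 Preliminaries: Assumptions and Recalls on Fixed-Step Methods

An *instance* is a triple $(f,g,y_0)$, in any dimension, that satisfies the following.

**Assumption 1.** The function $f$ is convex and $L$-smooth, $g$ is convex, proper and lower semi-continuous, and $X^\star:=\operatorname{argmin}F\neq\emptyset$. We write $F^\star=\min F$.

A *fixed-step method* (see [14]) generates query points $x_k$ and iterates $y_k$ by
$$x_k=y_0-\sum_{i<k}\big(h_{k,i}\nabla f(x_i)+b_{k,i}s_{i+1}\big),\qquad y_k=y_0-\sum_{i<k}\big(h'_{k,i}\nabla f(x_i)+b'_{k,i}s_{i+1}\big),\tag{3}$$
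where $s_k\in\partial g(y_k)$ and $b'_{k,k-1}>0$. Each iteration costs one gradient and one proximal step. The coefficients may depend on $L$ and on the horizon, but not on the instance. We call the numbers $h_{k,i}$ and $h'_{k,i}$, for $i<k$, the *weights*.

The method is *inertial* if it has the form
$$y_{k+1}=\mathbf{prox}_{\gamma_kg}\big(w_k-\gamma_k\nabla f(x_k)\big),\qquad x_k=\sum_{i\le k}\xi_{k,i}y_i,\qquad w_k=\sum_{i\le k}\omega_{k,i}y_i,\tag{4}$$
with $\gamma_k>0$ and arbitrary real coefficients such that $\sum_i\xi_{k,i}=\sum_i\omega_{k,i}=1$. This is (3) with $b=h$ and $b'=h'$. When $w_k=x_k$, so that $y_{k+1}=\mathsf T_{\gamma_k}(x_k)$, we speak of an *extrapolation scheme*.

**Assumption 2.** At least one of the following holds:

(a) the method is inertial and none of its weights is zero;

(b) all its weights are larger than $1/L$.

Condition (a) says that no past step is entirely discarded. It holds for (2) with $\alpha_k\ge0$, since the weights then start at $\gamma$ or above and never fall below it. It holds likewise for heavy-ball and multi-step schemes [15,16] with non-negative inertia.

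Fix *checkpoints* $0=k_0<\dots<k_J=N$ and let $m_j=k_j-k_{j-1}$. A method is *functionally monotone* along them if $F(y_{k_j})\le F(y_{k_{j-1}})$ for all $j$ and all instances. It is *Fejér monotone* if the same holds for the distance to each point of $X^\star$. *Monotone* means either one, and *period $m$* means $m_j=m$ for all $j$. The worst-case error is
$$\mathcal W_N:=\sup_{\text{instances}}\frac{F(y_N)-F^\star}{L\operatorname{dist}^2(y_0,X^\star)}.$$

We use four known facts. The first three are in [8, Section 2], [17] and [18], respectively. The last follows from the analysis of [2] and is proved in the appendix.

**Lemma 2.1 (Descent and contraction).** For $\gamma>0$, $x^+=\mathsf T_\gamma(x)$ and any $y$,
$$2\gamma F(x^+)+(1-\gamma L)\|x^+-x\|^2+\|x^+-y\|^2\le2\gamma F(y)+\|x-y\|^2 .$$
For $\gamma=3/(2L)$ and $x^\star\in X^\star$, we also have $\|x^+-x^\star\|^2+\frac16\|x^+-x\|^2\le\|x-x^\star\|^2$.

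**Lemma 2.2 (Interpolation).** Let $0\le\mu<L$. Finitely many triples $(x_i,a_i,f_i)$ are points, gradients and values of a $\mu$-strongly convex $L$-smooth function if and only if, for all $i\ne j$,
$$f_j\ge f_i+\langle a_i,x_j-x_i\rangle+\tfrac1{2L}\|a_i-a_j\|^2+\tfrac{\mu L}{2(L-\mu)}\big\|x_i-x_j-\tfrac1L(a_i-a_j)\big\|^2 .$$
For $\mu=0$ and $L=1$, with $z_i=x_i-a_i$ and $\phi_i=f_i-\frac12\|a_i\|^2$, this reads
$$\phi_i-\phi_j\le\langle a_i,z_i-z_j\rangle.\tag{5}$$

**Lemma 2.3 (Markov's inequality).** A polynomial $P$ of degree at most $m$ satisfies $\max_{[0,L]}|P'|\le\frac{2m^2}{L}\max_{[0,L]}|P|$.

**Lemma 2.4 (One run of FISTA).** Let $y_m$ be the result of $m$ iterations of FISTA with stepsize $1/L$, started at $y_0\notin X^\star$. Then $\|y_m-x^\star\|\le\|y_0-x^\star\|$ for all $x^\star\in X^\star$, and
$$\frac1{F(y_m)-F^\star}\ge\frac1{F(y_0)-F^\star}+\frac{m^2}{8L\operatorname{dist}^2(y_0,X^\star)}.$$

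## 3 Monotone Proximal Gradient Algorithms

We look for instances on which the method lands exactly on the solution at time $p$ while its memory is still arbitrary. A monotone method must then be at the solution at the next checkpoint, whatever it remembers. We build these instances one coordinate at a time.

### 3.1 Adding a Coordinate to an Instance

Fix $q\ge1$ and $\mu\in[0,L[$. Call an instance *regular* if:

- $f$ is $\mu'$-strongly convex and $L'$-smooth for some $\mu<\mu'\le L'<L$;
- $\nabla f(0)=0$;
- $g(x)=\sum_l\tau_l|x^{(l)}|$ with all $\tau_l\ge0$.

Its unique minimizer is $0$. Let $X=\{0,x_0,\dots,x_{q-1}\}$.

**Lemma 3.1 (Lifting).** Take a regular instance, $\lambda\in]\mu,L[$, $\tau\ge0$, $v_0\in\mathbb R$, and a function $\zeta:X\to\mathbb R$ with $\zeta(0)=0$. Run the method on $\mathbb R$ from $v_0$, with nonsmooth term $\tau|\cdot|$ and with the gradient at the $k$-th query point $u_k$ replaced by $\lambda u_k+\zeta(x_k)$. Let $v_k$ be the iterates.

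Then, for some $\varepsilon>0$, there is a regular instance with query points $(x_k,\varepsilon u_k)$ for $k<q$ and iterates $(y_k,\varepsilon v_k)$ for $k\le q$.

*Proof.* Choose $\chi\in C_c^\infty(\mathbb R^n)$ equal to $\zeta(z)$ near each $z\in X$, and $\psi\in C_c^\infty(\mathbb R)$ with $\psi(u)=u$ on $[-1,1]$. Start from $(y_0,\varepsilon v_0)$ with
$$\tilde f(x,u)=f(x)+\tfrac\lambda2u^2+\varepsilon\chi(x)\psi(u),\qquad\tilde g(x,u)=g(x)+\varepsilon\tau|u|.$$
For $z\in X$ and $|u|<1$ we have $\nabla\tilde f(z,u)=(\nabla f(z),\lambda u+\varepsilon\zeta(z))$. The coupling term has a uniformly $\mathcal O(\varepsilon)$ Hessian, so the instance is regular for small $\varepsilon$.

The proximal step is separable, and soft-thresholding is positively homogeneous jointly in its argument and its threshold. The claim follows by induction once $\varepsilon\max_{k<q}|u_k|<1$. ∎

We call the new instance a *lift*. When $\tau=0$, the scalars $u_k,v_k$ are linear in $(v_0,\zeta)$, with coefficients that are polynomials in $\lambda$. Their values at $\lambda=0$ are
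$$u_k=v_0-\sum_{i<k}h_{k,i}\zeta(x_i),\qquad v_k=v_0-\sum_{i<k}h'_{k,i}\zeta(x_i).\tag{6}$$

### 3.2 Monotonicity Forces Restarts

**Theorem 3.2 (Forced restart).** Let Assumption 2 hold and let $1\le p<q$. Suppose that, on every instance with a unique minimizer $x^\star$,
$$y_p=x^\star\ \Longrightarrow\ y_q=x^\star.\tag{7}$$

- In case (a), $\xi_{k,i}=\omega_{k,i}=0$ for all $i<p\le k<q$. It suffices to assume (7) when $g$ is a weighted $\ell_1$ seminorm and $f$ is $\mu$-strongly convex, for any fixed $\mu\in[0,L[$.
- In case (b), $h_{k,i}=h'_{q,i}=h'_{p,i}$ for all $i<p\le k<q$. It suffices to assume (7) when $g=0$.

Thus $x_p=y_p$, and $y_q$ is the output of $q-p$ iterations of a fixed-step method started afresh at $y_p$. This holds for every $g$ in case (a), and for $g=0$ in case (b).

Property (7) follows from functional or Fejér monotonicity between $p$ and $q$. It also follows from a decrease of $\operatorname{dist}(0,\partial F)$, or from a bound $F(y_q)-F^\star\le C(F(y_p)-F^\star)$ with any constant $C$.

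*Proof.* In case (b), take $\mu=0$ and use only instances and lifts with zero nonsmooth term. Call a regular instance *admissible* if $y_p=0$. By (7), it then has $y_q=0$. A lift of an admissible instance is admissible when $v_p=0$.

A lift never decreases the cardinality of $X$, and it increases it if it separates two coinciding points among $0,x_0,\dots,x_{q-1}$. Call an admissible instance *saturated* if no finite sequence of admissible lifts increases this cardinality. Since $|X|\le q+1$, every admissible instance can be lifted to a saturated one.

*Step 1: in a saturated instance, no nonzero point is queried twice before time $q$.* Suppose that $z\neq0$ is queried first at time $i$ and next at time $j<q$. Take $\tau=0$, and let $\zeta$ be $1$ at $z$ and $0$ elsewhere. Then $v_p=A(\lambda)v_0+B(\lambda)$ for polynomials $A,B$ with $A(0)=1$.

Set $v_0=-B(\lambda)/A(\lambda)$. Now $u_j-u_i$ is a rational function of $\lambda$, whose value at $0$ is $-h_{j,i}\ne0$ by (6). Hence some $\lambda\in]\mu,L[$ gives an admissible lift that separates $x_i$ from $x_j$, a contradiction.

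*Step 2: in every admissible instance, $x_k=0$ for $p\le k<q$.* Lifts preserve the existing coordinates, so we may assume that the instance is saturated. Suppose $x_k\ne0$. Take $\tau=v_0=0$, and let $\zeta$ be $1$ at $x_k$ and $0$ elsewhere.

By Step 1, this perturbation acts only at time $k\ge p$, so $v_p=0$. By (6), $v_q$ is a polynomial in $\lambda$ with value $-h'_{q,k}\neq0$ at $0$. Some $\lambda\in]\mu,L[$ then gives an admissible lift that violates (7).

*Step 3: case (a).* An admissible instance exists, namely any regular one with $y_0=0$. Take a saturated one and fix $\lambda\in]\mu,L[$. With $\mathcal S_t$ denoting soft-thresholding at level $t$, the scalar recursion is
$$v_{k+1}=\mathcal S_{\gamma_k\tau}\Big(\sum_{i\le k}\omega_{k,i}v_i-\gamma_k\lambda u_k-\gamma_k\zeta(x_k)\Big),\qquad u_k=\sum_{i\le k}\xi_{k,i}v_i.\tag{8}$$

Suppose that $x_0,\dots,x_{j-1}$ are nonzero. We claim that any sequence $(v_0,\dots,v_j,0,\dots,0)$ solves (8) for suitable $\tau$ and $\zeta$. If $x_k=0$, then $k\ge j$ and $v_{k+1}=0$, so equation $k$ holds for all large $\tau$. Fix such a $\tau$. If $x_k\ne0$, then by Step 1 the value $\zeta(x_k)$ occurs only in equation $k$, which can be solved because soft-thresholding is onto. This proves the claim.

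If some $j<p$ has $x_j=0$, apply the claim to the first such $j$, with $v_0=\dots=v_j=1$. Then $v_p=0$ and $u_j=1$. This admissible lift separates $x_j$ from $0$, which is impossible. Hence $x_0,\dots,x_{p-1}$ are nonzero and distinct.

Next apply the claim with arbitrary $v_0,\dots,v_{p-1}$ and with $v_k=0$ for $k\ge p$. Step 2, applied to the lift, gives $\sum_{i<p}\xi_{k,i}v_i=0$ for $p\le k<q$. Therefore these coefficients $\xi_{k,i}$ vanish.

Finally take $\tau=0$, and choose $\zeta(x_0),\dots,\zeta(x_{p-1})$ to produce arbitrary $v_0,\dots,v_{p-1}$ and $v_p=0$. The lift is admissible, so $v_q=0$ and
$$0=u_k=\sum_{i=p}^k\xi_{k,i}v_i\qquad(p\le k<q).$$
Since $\xi_{k,k}=h_{k,k-1}/\gamma_{k-1}\ne0$, induction gives $v_p=\dots=v_q=0$. For $p\le k<q$ we also have $\zeta(x_k)=\zeta(0)=0$, so (8) reduces to $\sum_{i<p}\omega_{k,i}v_i=0$. These coefficients $\omega_{k,i}$ vanish too.

*Step 4: case (b).* Scale so that $L=1$. Let $\mathbf e_0,\dots,\mathbf e_{p-1}$ be the standard basis of $\mathbb R^p$. Set $a_i=\varepsilon^i\mathbf e_i$ for $i<p$, $a_p=0$, and $y_0=\sum_{i<p}h'_{p,i}a_i$. Put $H_{j,i}=h_{j,i}$ for $j<p$ and $H_{p,i}=h'_{p,i}$. For $j\le p$, define
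$$\hat x_j=y_0-\sum_{i<j}H_{j,i}a_i,\qquad z_j=\hat x_j-a_j,\qquad\phi_j=\varepsilon^{2j+1}.$$
The right side of (5) equals $(H_{j,i}-1)\varepsilon^{2i}$ if $i<j$, and $-\|a_i\|^2\ge-\varepsilon^{2j+2}$ if $i>j$. Since $H_{j,i}>1$, all inequalities (5) are strict for small $\varepsilon$.

By continuity, the conditions of Lemma 2.2 hold with some constants $0<\mu'<L'<1$. This gives a regular instance with $x_j=\hat x_j$ for $j<p$ and $y_p=\hat x_p=0$. By Step 2, $x_k=y_q=y_p=0$ and $\nabla f(x_k)=0$ for $p\le k<q$. Comparing the coefficients of the independent vectors $a_0,\dots,a_{p-1}$ in (3) finishes the proof. ∎

Taking $q=p+1$ and $q=p+2$ gives the following classification.

**Corollary 3.3 (Uniqueness of alternated inertia).** Consider an extrapolation scheme with nonzero weights. If it is monotone with period $1$, it is the proximal gradient algorithm $y_{k+1}=\mathsf T_{\gamma_k}(y_k)$. If it is monotone with period $2$, it is alternated inertia: $x_k=y_k$ for even $k$, and $x_k=y_k+\alpha_k(y_k-y_{k-1})$ with some real $\alpha_k$ for odd $k$.

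### 3.3 Complexity Analysis

**Theorem 3.4 (Price of monotonicity).** Fix any checkpoints and let $\Lambda=\sum_{j=1}^Jm_j^2$. Every method that satisfies Assumption 2 and is monotone along the checkpoints has
$$\mathcal W_N\ge\frac1{27\Lambda}.$$
FISTA restarted at the checkpoints satisfies Assumption 2(a), is monotone in both senses, and has $\mathcal W_N\le8/\Lambda$.

*Proof.* Take $g=0$ and $f(x)=\lambda x^2/2$ with $\lambda\in]0,L]$. By Theorem 3.2,
$$y_{k_j}=P_j(\lambda)\,y_{k_{j-1}},\qquad\deg P_j\le m_j,\qquad P_j(0)=1.$$
For $y_0\ne0$, the iterate $y_{k_{j-1}}$ vanishes for only finitely many $\lambda$. Monotonicity therefore gives $|P_j|\le1$ on $[0,L]$, and Lemma 2.3 gives $P_j(\lambda)\ge1-2m_j^2\lambda/L$. At $\lambda=L/(6\Lambda)$, the product of the $P_j$ is at least $2/3$, so
$$F(y_N)\ge\tfrac49F(y_0)=\frac{Ly_0^2}{27\Lambda}.\tag{9}$$
For the upper bound, sum the inequality of Lemma 2.4 over the runs, using that the distance to $X^\star$ does not increase. ∎

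Since $\Lambda\le N\max_jm_j$, a rate $\mathcal O(1/N^2)$ requires one gap between checkpoints to cover a constant fraction of the whole run. For period $m$, we have $\Lambda=mN$.

The same price is paid under the geometric conditions used in [8]. We state them as the error bound
$$\operatorname{dist}(x,X^\star)\le C\,(F(x)-F^\star)^\theta\qquad\text{whenever }F(x)\le F(y_0),\tag{10}$$
which for convex functions is equivalent, up to the constant, to a Kurdyka-Łojasiewicz inequality [19].

**Corollary 3.5 (Rates under growth conditions).** Let $N$ be a multiple of $m$.

(i) Let $C>0$, $\theta\in]0,1/2[$ and $\nu=1-2\theta$. For every method that satisfies Assumption 2 and is monotone with period $m$, some instance satisfying (10) has
$$F(y_N)-F^\star\ge\tfrac49\Big(\frac{LC^2}{12mN}\Big)^{1/\nu}.$$
On every instance satisfying (10), FISTA restarted every $m$ iterations achieves this order for large $N$, up to a factor depending only on $\theta$.

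(ii) Let $0<8m^2\mu\le L$. Consider a method that satisfies Assumption 2(a), possibly depends on $\mu$, and is monotone with period $m$ whenever $f$ is $\mu$-strongly convex. On some such instance with $y_0\notin X^\star$,
$$F(y_N)-F^\star\ge e^{-16mN\mu/L}\,(F(y_0)-F^\star).$$
Restarted FISTA guarantees the factor $(1+m^2\mu/(16L))^{-N/m}$.

*Proof.* (i) The quadratic in (9) satisfies (10) when $F(y_0)^\nu=C^2\lambda/2$. This gives the lower bound.

For FISTA, let $\delta_j=F(y_{jm})-F^\star$ and $\kappa=m^2/(8LC^2)$. Lemma 2.4 gives $\delta_{j+1}\le\delta_j/(1+\kappa\delta_j^\nu)$. So $\delta_j$ is at least halved at each run until $\kappa\delta_j^\nu\le1$. From then on, concavity of $t\mapsto(1+t)^\nu$ gives $\delta_{j+1}^{-\nu}\ge\delta_j^{-\nu}+(2^\nu-1)\kappa$.

(ii) Theorem 3.2 still applies, and now $|P_j|\le1$ on $[\mu,L]$. With $B=\max_{[0,L]}|P_j|$, Lemma 2.3 gives $B\le1+2m^2\mu B/L$, so $B\le2$. Hence
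$$P_j(\mu)\ge1-4m^2\mu/L\ge e^{-8m^2\mu/L},$$
and we take $f(x)=\mu x^2/2$. The upper bound is Lemma 2.4 with $\operatorname{dist}^2(y,X^\star)\le2(F(y)-F^\star)/\mu$. ∎

| | convex | (10) with $\theta<1/2$ | strongly convex, $8m^2\mu\le L$ |
|---|---|---|---|
| monotone with period $m$ (tight) | $(mN)^{-1}$ | $(mN)^{-1/(1-2\theta)}$ | $e^{-\Theta(mN\mu/L)}$ |
| no monotonicity required [2,20] | $N^{-2}$ | $N^{-2/(1-2\theta)}$ | $e^{-\Theta(N\sqrt{\mu/L})}$ |

*Table 1. Worst-case functional rates.*

In particular, the exponent $1/(1-2\theta)$ obtained for alternated inertia in [8] is worst-case optimal among all methods that satisfy Assumption 2 and are monotone with a fixed period.

## 4 Extensions

### 4.1 Exact Constant for Functional Monotonicity

Let $\sigma_m:=m+\sqrt2-1$.

**Theorem 4.1 (Sharp asymptotic rate).**

(i) If a method satisfies Assumption 2, has positive weights, and is functionally monotone along the checkpoints, then
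$$\mathcal W_N\ge\frac1{2+4\sum_j\sigma_{m_j}^2}.$$

(ii) For every $m\ge1$ and $\rho\in]0,1[$, there are an integer $J_0$ and a method satisfying Assumption 2(b), functionally monotone with period $m$, such that
$$\mathcal W_{Jm}\le\frac1{4\rho\,\sigma_m^2(J-J_0)}\qquad\text{for all }J>J_0.$$

Thus, over the methods in (i) with period $m$, the infimum of $\limsup N\mathcal W_N$ along the checkpoints is exactly $m/(4\sigma_m^2)$.

For $m=1$ this is the constant $1/8$ reached in [12]. For $m=2$ it is $(3-2\sqrt2)/2$. We take $L=1$ in the rest of this subsection.

The lower bound needs a sharper substitute for Markov's inequality. Its proof uses performance estimation duality [21,17] and a triangular elimination of the multipliers, a device that Grimmer, Jo and Park [22] applied to other criteria.

**Lemma 4.2 (Total weight of a descent block).** Let $x_k=x_0-\sum_{i<k}H_{k,i}\nabla f(x_i)$ for $1\le k\le m$, with $H_{k,k-1}\ne0$. Suppose that $f(x_m)\le f(x_0)$ for every $x_0$ and every convex, $1$-smooth, Lipschitz function $f$ that has a minimizer. Then $\sum_{i<m}H_{m,i}\le\sigma_m^2$.

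*Proof.* Complete $H$ to a unit lower triangular matrix indexed by $0,\dots,m$. Suppose that vectors $a_i$ and scalars $\phi_i$ satisfy (5), with $z_i=x_0-\sum_jH_{i,j}a_j$. The Moreau envelope, with parameter $1$, of the polyhedral function
$$z\mapsto\max\Big\{\min_i\phi_i,\ \max_i\big(\phi_i+\langle a_i,z-z_i\rangle\big)\Big\}$$
is convex, $1$-smooth and Lipschitz, and it has a minimizer. At $z_i+a_i$ it has gradient $a_i$ and value $\phi_i+\frac12\|a_i\|^2$. Hence (5) implies
$$\phi_0-\phi_m+\tfrac12\big(\|a_0\|^2-\|a_m\|^2\big)\ge0.$$

All these inequalities are linear in $\phi$ and in the Gram matrix of the $a_i$. Slater's condition holds for (5). Indeed, on $f(x)=\lambda x^2/2$ with $x_0=1$, the $x_i$ are polynomials in $\lambda$ of distinct degrees. For generic $\lambda\in]0,1[$, the slacks $\lambda(1-\lambda)(x_i-x_j)^2/2$ are therefore positive.

So there are Lagrange multipliers $\lambda_{ij}\ge0$ for (5). Define $M$ by $(M\phi)_i=\sum_j\lambda_{ij}(\phi_i-\phi_j)$. Then $M\mathbf 1=0$, and non-negativity of the Lagrangian gives
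$$M^\top\mathbf 1=\mathbf e_m-\mathbf e_0,\qquad Q(a):=a^\top MHa+\tfrac12(a_0^2-a_m^2)\ge0\quad\text{for all }a\in\mathbb R^{m+1}.$$
Note that $Q(\mathbf 1)=\sum_{i<m}H_{m,i}$.

Assume first that all $\lambda_{ij}>0$. For $1\le i\le m$, the principal submatrix $M_i$ on $\{i,\dots,m\}$ is strictly diagonally dominant, with positive diagonal and non-positive off-diagonal entries. Thus $M_i^{-1}\ge0$ entrywise. Let $\mathbf w^i$ solve $M_i^\top\mathbf w^i=\mathbf e_m$, padded with zeros. Since $M_i^\top\mathbf 1\ge\mathbf e_m$, we have $0\le\mathbf w^i\le\mathbf 1$.

Set $\mathbf w^0=\mathbf 1$, $\mathbf w^{m+1}=0$ and $\mathbf v^i=\mathbf w^i-\mathbf w^{i+1}$, so that $\sum_{i=0}^m\mathbf v^i=\mathbf 1$. The vector $\mathbf v^i$ vanishes before index $i$, and $M^\top\mathbf v^i$ vanishes after index $i$. As $H$ is unit lower triangular,
$$(\mathbf v^i)^\top MH\mathbf v^i=\beta_i\mathbf w^i_i,\qquad\text{where }\beta_i:=(M^\top\mathbf v^i)_i.$$

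We have $\beta_m=1$. For $i<m$, the entries of $M^\top\mathbf w^{i+1}$ sum to zero. Those after index $i$ sum to $1$, and the others are non-positive. So its $i$-th entry lies in $[-1,0]$, and equals $-1$ when $i=0$. This gives $\beta_0=0$ and $\beta_i\in[0,1]$ for $0<i<m$. Consequently,
$$Q(\mathbf v^0)\le\tfrac12,\qquad Q(\mathbf v^i)\le1\ \ (0<i<m),\qquad Q(\mathbf v^m)=\mathbf w_m^m-\tfrac12(\mathbf w_m^m)^2\le\tfrac12.$$
The triangle inequality for the seminorm $\sqrt Q$ yields $\sqrt{Q(\mathbf 1)}\le\sigma_m$.

In general, build the $\mathbf v^i$ from the multipliers $\lambda_{ij}+\varepsilon$, which leave the row and column sums of $M$ unchanged. The entries of $\mathbf v^i$ lie in $[-1,1]$, so the three bounds hold for the original $Q$ up to $\mathcal O(\varepsilon)$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 4.1(i).* Take $g=0$. By Theorem 3.2, the method is a concatenation of blocks of the form in Lemma 4.2. When $f$ is Lipschitz, the map $y_0\mapsto y_{k_j}$ is the identity plus a bounded continuous map, so it is onto by Brouwer's theorem. Each block therefore descends from *every* starting point, and Lemma 4.2 gives
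$$S:=\sum_ih'_{N,i}\le\sum_j\sigma_{m_j}^2.$$

As in [21], take the Huber function $f(x)=\max_{|t|\le s}(tx-t^2/2)$ with $s=1/(2S+1)$, and let $y_0=1$. Since $f'\le s$ and the weights are positive, $y_N\ge1-sS$. Hence $f(y_N)\ge s(1-sS)-s^2/2=1/(4S+2)$. ∎

The method for part (ii) is an almost frictionless motion whose velocity is reset every $m$ steps, in the spirit of [23]. For $g=0$ and $\rho=1$, its interior steps are those of the optimized gradient method [24] with both momentum coefficients equal to one. As in [25], gradients and proximal steps use two sequences that meet at the end.

Let $\eta=(\sqrt2-1)/2$, and define:

- $c_0=c_m=1/\sqrt2$, and $c_j=1$ for $0<j<m$;
- $d_j=1+\eta\mathbb 1_{j=1}+\eta\mathbb 1_{j=m}$ for $1\le j\le m$;
- $e_1=s_1/4$ and $e_m=s_m/4-s_1/2$ if $m\ge2$, and $e_j=0$ in all other cases.

Both $(c_j)$ and $(d_j)$ sum to $\sigma_m$. Write $a_j=\nabla f(x_j)$. A block starts from $x_0=y_0$ and $V_0=0$, and performs for $j=1,\dots,m$
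$$\begin{aligned}U_j&=V_{j-1}+c_{j-1}a_{j-1},\qquad V_j=U_j+d_js_j,\qquad s_j\in\partial g(y_j),\\ y_j&=y_{j-1}-\rho\,[\,d_j(U_j+V_j)+e_j\,]-(1-\rho)(a_{j-1}+s_j),\\ x_j&=x_{j-1}-\rho\,[\,a_{j-1}+2c_jV_j\,]-(1-\rho)(a_{j-1}+s_j).\end{aligned}\tag{11}$$
This has the form (3), so $(y_j,s_j)$ is computed by one proximal step. The weights of $a_i$ in $x_j$ and in $y_j$ are
$$1+2\rho c_i\sum_{l=i+1}^jc_l\qquad\text{and}\qquad1-\rho+2\rho c_i\sum_{l=i+1}^jd_l,$$
and both exceed $1$.

*Proof of Theorem 4.1(ii).* The method makes $J_0m$ steps of $\mathsf T_{3/2}$, with $J_0$ chosen below, and then repeats the block (11).

*Step 1: descent.* When summed over $j$, each of the two brackets in (11) gives $\sum_j(U_j+V_j)+2\eta(U_1+V_m)$. For the first bracket and $m\ge2$, use $\eta d_1=\eta d_m=1/4$. For the second, use $c_{j-1}a_{j-1}=U_j-V_{j-1}$. Hence $x_m=y_m$.

Now sum over $j$ the inequalities
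$$f(x_{j-1})-f(x_j)\ge\langle a_j,x_{j-1}-x_j\rangle+\tfrac12\|a_j-a_{j-1}\|^2,\qquad g(y_{j-1})-g(y_j)\ge\langle s_j,y_{j-1}-y_j\rangle,$$
splitting the squared norm in proportions $\rho$ and $1-\rho$. With $U_{m+1}=V_m+c_ma_m$, the coefficient of $\rho$ is
$$\sum_{j=0}^m\big(\|U_{j+1}\|^2-\|V_j\|^2\big)+\sum_{j=1}^m\big(\|V_j\|^2-\|U_j\|^2\big)+\tfrac14\|s_1-s_m\|^2.$$
The two sums telescope, and we obtain
$$D:=F(y_0)-F(y_m)\ge\rho\|U_{m+1}\|^2+\frac{1-\rho}2\sum_{j=1}^m\big(\|a_{j-1}+s_j\|^2+\|a_j+s_j\|^2\big).\tag{12}$$

*Step 2: progress of one block.* Here constants depend only on $m$ and $\rho$. By (12), all the vectors $a_i+s_j$, $a_i-a_j$ and $s_i-s_j$ are $\mathcal O(\sqrt D)$.

The increments of $x_j$ and $y_j$ are linear in the $a_i$ and $s_l$, and they vanish when $a_i=-s_l=a$ for all $i,l$. Indeed, in that case $U_1=-V_m=a/\sqrt2$ and $U_{j+1}=-V_j=a/2$ for $1\le j<m$, so both brackets are zero. The increments are therefore $\mathcal O(\sqrt D)$ as well.

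Fix $x^\star\in X^\star$, and let $\delta=F(y_0)-F^\star$ and $r=\|y_0-x^\star\|$. Convexity gives
$$\langle a_i+s_j,y_m-x^\star\rangle\ge F(y_m)-F^\star-\langle a_i-a_m,x_i-x_m\rangle-\langle s_j-s_m,y_j-y_m\rangle.$$
It follows that $\langle a_i+s_j,y_0-x^\star\rangle\ge\delta-\mathcal O(D)$ for all $i,j$.

Put $A=\rho\sigma_m^2$. Both $U_{m+1}/\sigma_m$ and $(y_0-x_m)/(A+(1-\rho)m)$ are convex combinations of the $a_i+s_j$. For the latter, use the last line of (11) and $\sum_ic_i^2=m$. Expanding $\|y_m-x^\star\|^2$, and applying the Cauchy-Schwarz inequality to $U_{m+1}$ in (12), we find a constant $K>0$ such that
$$\|y_m-x^\star\|^2\le r^2-2A\delta+KD,\qquad r^2D\ge A\delta^2-K\delta D.$$
Let $\delta_n,r_n$ be the values after $n$ blocks, and let $\Psi_n=r_n^2+K\delta_n$. Then
$$\Psi_{n+1}\le\Psi_n-2A\delta_n,\qquad\Psi_n(\delta_n-\delta_{n+1})\ge A\delta_n^2.\tag{13}$$

*Step 3: rate.* Let $x^\star$ be the minimizer closest to the initial point of the method, at distance $R>0$. By Lemma 2.1, a step of $\mathsf T_{3/2}$ does not increase $F$ and satisfies
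$$\|x^+-x^\star\|^2+\tfrac34\big(F(x^+)-F^\star\big)\le\|x-x^\star\|^2.$$
Choosing $J_0m\ge4K/3$ thus gives $\Psi_0\le R^2$.

Define $R_0=R$ and $R_{n+1}=R_n-A\delta_n/R_n$. By (13) and induction, $R_n>0$ and $R_n^2\ge\Psi_n\ge2A\delta_n$. The second inequality of (13) then gives $\delta_{n+1}\le\delta_nR_{n+1}/R_n$. So $t_n=\delta_n/R_n$ is non-increasing, and
$$\delta_n=t_nR_n\le t_n(R-nAt_n)\le\frac{R^2}{4An}.\qquad∎$$

### 4.2 Case of Quadratic Functions

The bound (9) is attained on a quadratic, but only after non-quadratic instances have forced the restarts. If monotonicity is required on quadratics alone, it is compatible with acceleration.

**Proposition 4.3 (Monotone acceleration on quadratics).** Let $n_k=\sum_{j=1}^kj^2$. The extrapolation scheme
$$y_{k+1}=\mathsf T_{1/L}(x_k),\qquad x_k=y_0+\sum_{i<k}\frac{4(k-i)\,n_{i+1}}{n_{k+1}}\,(y_{i+1}-x_i)$$
has positive weights. When $f$ is quadratic and $g=0$, it is monotone in both senses at every iteration, and $F(y_k)-F^\star\le3L\operatorname{dist}^2(y_0,X^\star)/(2k^2)$.

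*Proof.* After diagonalization, it suffices to treat $f(x)=\frac L2x^2\sin^2t$ with $t\in]0,\pi/2]$ and $y_0=1$. The numbers $D_k=\sum_{j=1}^k\sin^2(jt)/\sin^2t$ satisfy $D_0=0$, $D_1=1$ and
$$D_{k+1}-2D_k+D_{k-1}=2k+1-4D_k\sin^2t.$$
Summing this twice shows that $x_{k-1}=D_k/n_k$. Also $y_k=x_{k-1}\cos^2t$.

The inequality $x_k\le x_{k-1}$ is equivalent to
$$\sum_{j=1}^k\sin^2(jt)\ge\frac{n_k}{(k+1)^2}\sin^2((k+1)t).$$
If $(k+1)t\le\pi$, this follows from concavity of the sine. Otherwise $\sin t>2/(k+1)$, and the left side equals
$$\frac{2k+1}4-\frac{\sin((2k+1)t)}{4\sin t}\ge\frac{3k+1}8\ge\frac{n_k}{(k+1)^2}.$$
Finally, $0\le y_k\le\min\{1,3/(k^2\sin^2t)\}$, which gives the rate. ∎

### 4.3 Role of the Nondegeneracy Assumption

If zero weights are allowed, a method can be monotone by repeating an old iterate. Run FISTA on the odd iterations, restarting it after $1,2,4,\dots$ steps. On each even iteration, recompute the last step of the latest completed run. This inertial method is monotone with period $2$ and has rate $\mathcal O(1/N^2)$ by Lemma 2.4, but its even iterates change only $\mathcal O(\log N)$ times. Similar padding appears in [11].

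In the smooth part of Theorem 3.2, the threshold $1/L$ cannot be replaced by a smaller number. Take $L=1$, $g=0$, $h\in]0,1[$ and $a_i=\nabla f(x_i)$, and set
$$x_1=y_1=y_0-ha_0,\qquad y_2=y_1-\tfrac32a_1-\tfrac{1-h}2a_0.$$
Since $\|a_1\|\ge(1-h)\|a_0\|$, we have $\|y_1-y_2-a_1\|\le\|a_1\|$. Smoothness then gives $f(y_2)\le f(y_1)$, although the method does not restart at $y_1$. By case (a), its inertial version loses this guarantee when $\ell_1$ terms are allowed.

## 5 Conclusion

For nondegenerate methods with predetermined coefficients, every guarantee of monotonicity comes from a restart. This identifies alternated inertia as the only extrapolation scheme with descent every other step, and it determines the best rate for every other pattern. Acceleration with frequent descent must therefore leave this class, for instance by using run-time tests as in [3,4].

The method that approaches the constant of Theorem 4.1 weights gradients and subgradients differently. Within the inertial class (4), our results give the optimal rate up to an absolute factor, and the exact constant remains open.

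## Appendix: Proof of the Known Estimate for FISTA

*Proof of Lemma 2.4.* Let $t_0=0$ and $t_k^2-t_k=t_{k-1}^2$ with $t_k\ge1$, so that $t_k\ge k/2$. With $z_0=y_0$, FISTA reads
$$x_{k-1}=(1-t_k^{-1})y_{k-1}+t_k^{-1}z_{k-1},\qquad y_k=\mathsf T_{1/L}(x_{k-1}),\qquad z_k=y_{k-1}+t_k(y_k-y_{k-1}).$$
For $u\in\operatorname{dom}g$, apply Lemma 2.1 with $y=(1-t_k^{-1})y_{k-1}+t_k^{-1}u$. Using convexity, multiplying by $t_k^2$ and summing, we get
$$t_k^2\big(F(y_k)-F(u)\big)+\tfrac L2\|z_k-u\|^2\le\tfrac L2\|y_0-u\|^2.$$
The choice $u=x^\star$ proves the first claim, because $y_m$ is a convex combination of $z_1,\dots,z_m$.

Now let $x^\star$ be the projection of $y_0$ on $X^\star$. Put $\delta=F(y_0)-F^\star$ and $\beta=t_m^2\delta/(L\|y_0-x^\star\|^2)$. If $\delta$ is finite, the choice $u=y_0+\min\{1,\beta\}(x^\star-y_0)$ gives $F(y_m)-F^\star\le\delta/(1+\beta/2)$, which implies the second claim. If $\delta=+\infty$, take $u=x^\star$. ∎
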